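\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\bbp}{\mathbb{P}}
\newcommand{\bbe}{\mathbb{E}}
\newcommand{\Ex}{\mathscr{E}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Res}{Res}
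\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vk}{vk}

\title{Sharp Thresholds for Existence of the MLE in the BTL Model\\ with Arbitrary Questionnaire Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the maximum likelihood estimator (MLE) exists in the parametric Bradley-Terry-Luce (BTL) model, or equivalently in logistic regression, under an arbitrary deterministic design. Suppose that $N$ queries in general position in $\R^d$ are answered once each, with choice probabilities $p_1,\dots,p_N$, and let $D=\sum_i 2p_i(1-p_i)$. We prove that, up to fluctuations of order $\sqrt N$, the MLE exists when $d<D$ and fails to exist when $d>N-D$. Both boundaries are sharp for every bounded sequence of nonzero log odds: between them, one design makes the MLE exist with high probability and another, with the same choice probabilities, makes it fail. Without signal the boundaries meet at Cover's threshold $N=2d$. The bounds are non-asymptotic, extend to repeated queries, and need no assumption on coherence or on the distribution of the features. Their proof rests on an upper bound theorem for vertex-colored simplicial fans, which we obtain from a quadratic identity in characteristic two. For designs far from general position, we show that $\mu_Qd\log d/\log(1+1/B)$ responses suffice to leading order, where $\mu_Q$ is the coherence level and $B$ the dynamic range, and that the constant cannot be improved.
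\end{abstract}

\section{Introduction}

In preference elicitation, a decision maker answers a questionnaire of pairwise comparisons and the experimenter fits a utility function to the answers. If the utility is linear in a parameter $\bth\in\R^d$ and the answers follow the Bradley-Terry-Luce (BTL) model, the fit is a logistic regression whose covariates are chosen by the experimenter. The maximum likelihood estimator (MLE) is finite exactly when no hyperplane separates the responses~\cite{AA}. Under separation, any finite estimate owes its size to a constraint, a penalty or a prior.

Two sharp results on separation are well known. If the responses are fair coins, then for \emph{every} design in general position the transition occurs at $N=2d$ responses. This is the theorem of Cover~\cite{Cover} and Wendel~\cite{Wendel}. If there is a signal and the covariates are \emph{Gaussian}, Cand\`es and Sur~\cite{CS} locate the transition as a function of the signal strength. Later work gives exact formulas for Gaussian covariates~\cite{Kuch}, finite-sample bounds for regular random designs~\cite{CLM}, and a transition for Gaussian features shared along a comparison graph~\cite{Zhang}. For general i.i.d.\ data, Hayakawa et al.~\cite[Theorem~14]{HLO} bound the probability of separation once $N$ times the Bayes error exceeds $d$.

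A designed questionnaire is not a random sample, and its responses are not fair coins. Li and Xu~\cite{LX} therefore ask how many responses are needed under a fixed design. They show that the MLE exists with high probability once $N$ is of order $B^3\mu_Qd^{3/2}$, up to logarithms, where $B$ is the dynamic range and $\mu_Q$ the coherence level. They observe that this is conservative in their simulations, and they associate sharp explicit thresholds with assumptions on how the covariates are generated. This raises the following question:

\medskip
\noindent\textit{Is there a version of Cover's theorem with signal, that is, a sharp criterion for existence of the MLE which involves only the choice probabilities and holds for every design?}
\medskip

When all log odds have the same absolute value, the probability of a response vector depends only on its number of upsets, meaning choices of the less likely alternative. The question then concerns levels in hyperplane arrangements, and the location of the threshold can be deduced from McMullen's upper bound theorem~\cite{McM} or from its extension by Wagner~\cite{Wag}; see also~\cite{WW,SW}. In a regression model the log odds vary from query to query. Cells at the same level then have very different probabilities, and bounds on their number no longer determine the threshold. This heterogeneity is the main difficulty addressed here.

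\subsection{Main contributions}

\begin{itemize}
\item We prove Cover's theorem with signal (Theorem~\ref{thm_main}). For queries in general position that are asked once, the MLE exists with high probability when $d$ is below $D=\sum_i2p_i(1-p_i)$, and fails to exist when $d$ is above $N-D$. For repeated queries, $2p_i(1-p_i)$ is replaced by a harmonic mean. The same bound holds for i.i.d.\ covariates with any density (Corollary~\ref{cor_random}).

\item We show that both boundaries are attained for each prescribed bounded list of nonzero log odds (Theorem~\ref{thm_sharp} and Corollary~\ref{cor_phase}). Thus they describe exactly when the choice probabilities decide existence. In particular, the worst-case threshold at dynamic range $B$ is $N=d(1+B)^2/(2B)$. The underlying inequality also has the optimal exponential rate (Theorem~\ref{thm_pattern}).

\item For every design, we bound the probability of non-existence by twice the probability that the queries with an upset fail to identify $\bth$ (Theorem~\ref{thm_degenerate}). This lowers the sample size for existence in~\cite{LX} to $(1+B)\mu_Qd\log(2d/\varepsilon)$ at confidence $1-\varepsilon$.
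\end{itemize}

The main tool is a bound on the number of faces of a vertex-colored simplicial fan with a prescribed number of vertices of each color (Proposition~\ref{prop_ubt}). Its proof draws on van Kampen's obstruction~\cite{vK}, on algebraic shifting and its colored form~\cite{Kalai,KNN}, and on the idea of anisotropy in characteristic two due to Papadakis and Petrotou~\cite{PP}; see also~\cite{APP}, and~\cite{moment} for parameters on the moment curve. In the uncolored setting, anisotropy is combined with the van Kampen class to bound face numbers in~\cite[Section~8]{links}. We need all colors at once, and we prove the required statements from scratch.

Section~\ref{sec_model} sets up the model. Section~\ref{sec_thresholds} states the thresholds, and Section~\ref{sec_degenerate} treats degenerate designs. Section~\ref{sec_conclusion} contains concluding remarks. The proofs are in Section~\ref{sec_proofs}, with one elementary lemma left to Appendix~\ref{app}.

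We write $[m]=\{1,\dots,m\}$ and $\mathbf e_i$ for the $i$-th unit vector, and identify the signs $+,-$ with $1,-1$. Vectors in $\R^r$ are in \emph{general position} if any $r$ or fewer of them are linearly independent. For $a,b>0$ and $x,y\ge0$, put
\[
h(a,b):=\frac{2ab}{a+b},\qquad \Gamma(x,y):=\exp\Big\{-\tfrac12\big(\sqrt x-\sqrt y\big)^2\Big\}.
\]

\section{Model Setup and Separation}\label{sec_model}

\subsection{Questionnaire and Responses}

We use the reparameterized model of~\cite[Section~2]{LX}, with unit scale and with $d$ in place of their $d_\theta$. There are $m$ queries. Query $i$ has a query vector $\bq_i\in\R^d$, the feature difference of its two alternatives, and is presented $n_i\ge1$ times. Let $N=\sum_in_i$. The number of times the first alternative is chosen is
\[
Y_i\sim\mathrm{Bin}(n_i,p_i),\qquad p_i=\frac1{1+e^{-\eta_i}},\qquad \eta_i=o_i+\bq_i^\top\bth^\star,
\]
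independently over $i$. The known offsets $o_i$ come from equality constraints on the utility. The MLE minimizes
\[
\sum_{i=1}^m\Big[n_i\log\big(1+e^{o_i+\bq_i^\top\bth}\big)-Y_i(o_i+\bq_i^\top\bth)\Big]
\]
over $\R^d$, and $\Ex$ denotes the event that a minimizer exists. Any vectors can occur as query vectors, since each alternative may be compared with a reference whose features are zero. The model therefore contains fixed-design logistic regression.

We assume throughout that the model is identifiable, that is, $\mathbf W:=N^{-1}\sum_in_i\bq_i\bq_i^\top\succ\mathbf 0$. The MLE is then unique on $\Ex$. The dynamic range and the coherence level are
\[
B:=\max_ie^{|\eta_i|},\qquad \mu_Q:=\frac1d\max_i\bq_i^\top\mathbf W^{-1}\bq_i .
\]

\subsection{Separation}

The \emph{response pattern} $\bs$ has $s_i=+$ if $Y_i=n_i$, $s_i=-$ if $Y_i=0$, and $s_i=0$ otherwise.

\begin{lemma}[\cite{AA}]\label{lem_AA}
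The MLE fails to exist iff some $\bu\ne\mathbf0$ satisfies $\sgn(\bq_i^\top\bu)\in\{0,s_i\}$ for all $i\in[m]$.
\end{lemma}

We call such a $\bu$ a \emph{separating direction}. The geometry of the design will enter our main bound through one integer.

\begin{definition}[Identifying Number]
The identifying number $k_Q$ is the least $k$ such that any $k$ of the $m$ query vectors span $\R^d$.
\end{definition}

We have $d\le k_Q\le m$, and $k_Q=d$ iff the query vectors are in general position.

\begin{example}[Continuous Attributes]
Suppose that the features of the alternatives are drawn from a joint density and that there are no equality constraints. Almost surely, any $d$ queries that form a forest in the comparison graph are linearly independent. Hence $k_Q=d$ if the graph is a forest, as when every question shows new profiles, and $k_Q\le d+c$ if the graph has $c$ independent cycles.
\end{example}

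\begin{definition}[Effective Sizes]\label{def_D}
Let $a_i=1-(1-p_i)^{n_i}$ and $b_i=1-p_i^{n_i}$ be the probabilities that the first and the second alternative of query $i$, respectively, are chosen at least once. Define
\[
D:=\sum_{i=1}^mh(a_i,b_i),\qquad \bar D:=\sum_{i=1}^mh(1-a_i,1-b_i).
\]
\end{definition}

Since harmonic means are at most arithmetic means, $D+\bar D\le m$. If every query is asked once, then $D=\bar D=\sum_i2p_i(1-p_i)$.

\section{The Existence Thresholds}\label{sec_thresholds}

\subsection{Bounds for Every Design and Their Sharpness}

\begin{theorem}\label{thm_main}
For every identifiable questionnaire and every $\bth^\star$, the following hold.
\begin{itemize}
\item[(i)] If $k_Q\le D$, then $\bbp(\Ex^c)\le\Gamma(D,k_Q)$.
\item[(ii)] If $d\ge m-\bar D$, then $\bbp(\Ex)\le\Gamma(\bar D,m-d)$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{pf_main}. It uses only that the $Y_i$ are independent binomial variables with $p_i\in(0,1)$, so the theorem remains valid if the link or the utility function is misspecified. The next result shows that neither boundary can be moved, even within the well-specified model.

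\begin{theorem}\label{thm_sharp}
Fix $2\le d\le m$, multiplicities $n_1,\dots,n_m$ and nonzero log odds $\eta_1,\dots,\eta_m$. In each case below there are query vectors in general position in $\R^d$, and a parameter $\bth^\star$ with $\bq_i^\top\bth^\star=\eta_i$ for all $i$, for which the stated bound holds.
\begin{itemize}
\item[(i)] If $d-1\ge D$, then $\bbp(\Ex)\le\Gamma(D,d-1)$.
\item[(ii)] If $d+l\le m-\bar D$ for an integer $l\ge1$, then $\bbp(\Ex^c)\le\Gamma(\bar D,m-d-l)+2\big(\frac B{1+B}\big)^l$.
\end{itemize}
\end{theorem}

The proof is in Section~\ref{pf_sharp}. Together the two theorems give a phase diagram, which we state for queries that are asked once.

\begin{corollary}[Cover's Theorem with Signal]\label{cor_phase}
Let $n_i=1$ for all $i$, and let $\Lambda:=\sum_i\tanh^2(\eta_i/2)=N-2D$. Let $N\to\infty$, with $d$ and the log odds depending on $N$.
\begin{itemize}
\item[(i)] If $(N-2d-\Lambda)/\sqrt N\to\infty$, then $\bbp(\Ex)\to1$ for all designs in general position.
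\item[(ii)] If $(2d-N-\Lambda)/\sqrt N\to\infty$, then $\bbp(\Ex)\to0$ for all designs.
\item[(iii)] If $(\Lambda-|N-2d|)/\sqrt N\to\infty$ and the log odds are nonzero and uniformly bounded, then $\bbp(\Ex)\to1$ for one sequence of designs in general position with these log odds, and $\bbp(\Ex)\to0$ for another.
\end{itemize}
\end{corollary}

\begin{proof}
For $x,y\le N$ we have $\Gamma(x,y)\le\exp\{-(x-y)^2/(8N)\}$. Apply Theorems~\ref{thm_main} and~\ref{thm_sharp} with $m=N$, $D=\bar D=(N-\Lambda)/2$ and $l=\lceil\sqrt N\rceil$.
\end{proof}

\begin{remark}
Consider designs in general position with $n_i=1$.
\begin{itemize}
\item[(i)] We have $D\ge2BN/(1+B)^2$, with equality when all $|\eta_i|=\log B$. For fixed $B$ and $d\to\infty$, the number of responses that guarantees existence over all such designs is therefore
\[
N=(1+o(1))\,\frac{(1+B)^2}{2B}\,d .
\]
No logarithm appears, and the coherence level plays no role.
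\item[(ii)] Since $\Lambda\le\|\bet\|_2^2/4$, a weak signal moves Cover's threshold only at second order. If $\|\bet\|_2^2=O(\sqrt N)$, every design has its transition at $N=2d+O(\sqrt N)$.
\end{itemize}
\end{remark}

The bound can also be averaged over a random design. The proof is in Section~\ref{pf_main}.

\begin{corollary}\label{cor_random}
Let $(\bq_i,Y_i)$, $i\in[N]$, be i.i.d., with $Y_i\in\{0,1\}$ and $p(\bq):=\bbp(Y=1\mid\bq)\in(0,1)$. Suppose that the law of $\bq$ gives zero mass to every linear hyperplane. If $D:=N\,\bbe[2p(\bq)(1-p(\bq))]\ge d$, then $\bbp(\Ex^c)\le\Gamma(D,d)$.
\end{corollary}

No moment or margin condition is needed. The ratio $D/N$ is the limiting error of the nearest neighbor rule~\cite{CH}. It replaces the Bayes error $\bbe\min(p,1-p)$ of~\cite{HLO}, which is smaller by a factor of up to two.

\subsection{Random Sign Patterns}

All the results above come from one inequality. A \emph{pattern} is an element of $\{+,-,0,*\}^m$, where $*$ imposes no constraint. Vectors $\bx_1,\dots,\bx_m\in\R^r$ \emph{realize} $\bs$ if the $\bx_i$ with $s_i=0$ are linearly independent and some $\bu\in\R^r$ has $\sgn(\bx_i^\top\bu)=s_i$ whenever $s_i\ne*$. For a random pattern, put
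\begin{equation}\label{eq_ab}
a_i:=\bbp(s_i\in\{+,0\}),\qquad b_i:=\bbp(s_i\in\{-,0\}),
\end{equation}
which agrees with Definition~\ref{def_D} for the response pattern. For $t>0$, let
\begin{equation}\label{eq_lambda}
\lambda_i(t):=1-\frac{a_i+b_i}2+\sqrt{\Big(\frac{a_i+b_i}2\Big)^2+a_ib_i(t^2-1)} .
\end{equation}

\begin{theorem}\label{thm_pattern}
Let $\bs$ be a random pattern with independent entries and $a_i,b_i>0$.
\begin{itemize}
\item[(i)] For all $r\ge0$, all $\bx_1,\dots,\bx_m\in\R^r$ and all $t\in(0,1]$,
\[
\bbp(\bs\text{ is realized})\le t^{-r}\prod_{i=1}^m\lambda_i(t).
\]
\item[(ii)] For each $r\ge1$ there are $\bx_1,\dots,\bx_m\in\R^r$ such that, for all $t\ge1$,
\[
\bbp(\bs\text{ is not realized})\le t^{-r}\prod_{i=1}^m\lambda_i(t).
\]
\item[(iii)] For each $t\in(0,1]$ there are an $r$ and vectors in $\R^r$ for which the probability in (i) is at least $t/(m+1)$ times the bound.
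\end{itemize}
\end{theorem}

The proof is in Section~\ref{pf_pattern}. By concavity of the square root,
\begin{equation}\label{eq_lam_bound}
\lambda_i(t)\le1+\tfrac12h(a_i,b_i)(t^2-1).
\end{equation}
Let $H=\sum_ih(a_i,b_i)$ and $t^2=r/H$, or let $t\downarrow0$ if $r=0$. Using $\log x\le2(\sqrt x-1)$, we obtain
\begin{equation}\label{eq_Gamma}
t^{-r}\prod_i\lambda_i(t)\le\exp\Big\{\frac r2\log\frac Hr-\frac{H-r}2\Big\}\le\Gamma(H,r).
\end{equation}

\section{Degenerate Questionnaires}\label{sec_degenerate}

Theorem~\ref{thm_main}(i) is empty when one hyperplane contains many query vectors, as happens for ranking on a dense graph or for binary attributes. For such designs we compare existence with identifiability. Let $S\subseteq[m]$ be the set of queries on which the less likely alternative is chosen at least once. If $p_i=1/2$, either alternative may be designated in advance. Define
\[
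w_i:=n_i\log\big(1+e^{-|\eta_i|}\big),\qquad \mathbf H:=\sum_iw_i\bq_i\bq_i^\top,\qquad A:=\max_i\bq_i^\top\mathbf H^{-1}\bq_i .
\]

\begin{theorem}\label{thm_degenerate}
For every identifiable questionnaire and every $\bth^\star$,
\[
\bbp(\Ex^c)\le2\,\bbp\big(\{\bq_i\}_{i\in S}\text{ does not span }\R^d\big)\le2d\,e^{-1/A}\le2d\Big(1+\frac1B\Big)^{-N/(\mu_Qd)} .
\]
\end{theorem}

The proof is in Section~\ref{pf_degenerate}. Since $\log(1+1/B)\ge1/(1+B)$, the MLE exists with probability at least $1-\varepsilon$ once $N\ge(1+B)\mu_Qd\log(2d/\varepsilon)$. For the ranking model, the first inequality corresponds to McDiarmid's comparison of random orientations with percolation~\cite{McD}.

\begin{example}[Sharpness]
Let $m=d$, $\bq_i=\mathbf e_i$, $n_i=N/d$ and $\eta_i=\log B$, so that $\mu_Q=1$. The MLE exists only if every query has an upset. Hence $\bbp(\Ex)\le\exp\{-d(1+1/B)^{-N/d}\}$, and the threshold $N=\mu_Qd\log d/\log(1+1/B)$ of Theorem~\ref{thm_degenerate} is attained, including its constant.
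\end{example}

\section{Concluding Remarks}\label{sec_conclusion}

For designs in general position, the choice probabilities decide existence of the MLE outside the interval $D\le d\le m-\bar D$, and only there. The logarithmic factor in Theorem~\ref{thm_degenerate} is caused entirely by exact linear dependencies among the responses' query vectors.

Our results concern existence and not accuracy. Close to a degenerate design the MLE may be finite but very large, so error bounds such as those in~\cite{LX} need quantitative conditions on the design. Two questions remain open. The first is to find the sharp threshold for a given comparison graph with many short cycles, where $k_Q$ is too crude. The second is to treat choices among three or more alternatives, for which we know no analogue of Lemma~\ref{lem_replace}.

\section{Proofs of Main Results}\label{sec_proofs}

We first remove the minus signs from a random pattern, which turns realizability into the event that a random set is a face of a fan. We then count faces color by color. Theorem~\ref{thm_pattern}(i) follows by applying the count to many independent copies of the design, with one color for each query.

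\subsection{Removing the Minus Signs}

Replacing $\bx_i$ by $-\bx_i$ and exchanging $+$ with $-$ in $s_i$ swaps $a_i$ and $b_i$. We may therefore arrange that $a_i\ge b_i$ whenever this is convenient. Let $C(\bs)$ be the set of $\bu$ with $\sgn(\bx_i^\top\bu)=s_i$ whenever $s_i\ne*$. Define $\bar C(\bs)$ in the same way with the condition $\sgn(\bx_i^\top\bu)\in\{0,s_i\}$. The next lemma is a biased form of the deletion--contraction step used for fair signs in~\cite{Cover,Zhang}.

\begin{lemma}\label{lem_replace}
Let $\bs$ have independent entries with $a_i\ge b_i$. Let $\bs'$ have independent entries equal to $+$, $0$, $*$ with probabilities $a_i-b_i$, $b_i$, $1-a_i$. For every convex set $K$,
\[
\bbp\big(K\cap C(\bs)\ne\varnothing\big)\le\bbp\big(K\cap C(\bs')\ne\varnothing\big).
\]
The same holds with $\bar C$ in place of $C$.
\end{lemma}

\begin{proof}
Replace the entries one at a time. Condition on all entries but the $i$-th, and let $\chi_e$ indicate that the intersection is nonempty when $s_i=e$. A convex set that meets both sides of a hyperplane meets the hyperplane. Hence $\chi_++\chi_-\le\chi_0+\chi_*$, for open and for closed half-spaces. With $\pi_e=\bbp(s_i=e)$,
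\[
\sum_e\pi_e\chi_e\le(\pi_+-\pi_-)\chi_++(\pi_0+\pi_-)\chi_0+(\pi_*+\pi_-)\chi_* .
\]
The three coefficients are $a_i-b_i$, $b_i$ and $1-a_i$.
\end{proof}

We also use the following \emph{stability} property: a small enough perturbation of the vectors preserves all realized patterns. Indeed, the vectors with $s_i=0$ are independent, so their orthogonal complement varies continuously. The other conditions are strict inequalities, and there are finitely many patterns.

\subsection{A Colored Upper Bound Theorem}

Let $\Delta$ be a family of subsets of a finite set $V$ that is closed under taking subsets. Its members are called faces. We call $\Delta$ an \emph{$r$-fan} if there are vectors $\bx_v\in\R^r$, $v\in V$, such that
\begin{equation}\label{eq_fan}
\mathbf0\notin\mathrm{conv}\big(\{\bx_v\}_{v\in\sigma}\cup\{-\bx_v\}_{v\in\tau}\big)\quad\text{for all disjoint }\sigma,\tau\in\Delta .
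\end{equation}
Let $V$ be partitioned into colors $V_1,\dots,V_m$, and identify $V_i$ with $[\nu_i]$. Order $V$ by listing $V_1$ first, then $V_2$, and so on. For $\sigma\subseteq V$, write $\sigma_i=\sigma\cap V_i$ and call $(|\sigma_1|,\dots,|\sigma_m|)$ the \emph{type} of $\sigma$. For a set $G\subseteq[\nu]$ with elements $g_1>g_2>\cdots$, define
\[
\kappa(G):=\#\{l:\ g_l\ge l+2\}.
\]

\begin{proposition}\label{prop_ubt}
For every $\bj$, the number of faces of type $\bj$ in an $r$-fan is at most the number of sets $G\subseteq V$ of type $\bj$ with $2\sum_i\kappa(G_i)\le r$.
\end{proposition}

We need two elementary properties of $\kappa$, proved in Appendix~\ref{app}. For $G\subseteq[\nu]$, let $G^+$ consist of the $\kappa(G)$ largest elements, let $G^-=G\setminus G^+$, and put $\Phi(G):=(\nu+1)\kappa(G)+\sum_{g\in G^-}g$.

\begin{lemma}\label{lem_kappa}
\begin{itemize}
\item[(i)] If $U\subseteq[\nu]\setminus G^-$ and $|U|=\kappa(G)$, then $\Phi(U\cup G^-)\le\Phi(G)$. The inequality is strict if $U$ meets $[\kappa(G)+1]$.
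\item[(ii)] Let $G$ contain each element of $[\nu]$ independently with probability $\beta\in(0,1]$. For $t\in(0,1]$, let $\gamma$ be the positive root of $\gamma^2=(1-\beta)\gamma+\beta t^2$. Then $\bbe\,t^{2\kappa(G)}\le t^{-2}\gamma^\nu$.
\end{itemize}
\end{lemma}

\subsubsection{A quadratic identity in characteristic two}

Let $\K=\mathbb F_2(z_v:v\in V)$ be the field of rational functions in indeterminates $z_v$. The algebra $\mathcal A=\K[X_v:v\in V]/(X_v^2:v\in V)$ has the basis $X_\sigma=\prod_{v\in\sigma}X_v$, $\sigma\subseteq V$, and is graded by type. Put
\[
\vartheta_{i,e}:=\sum_{v\in V_i}z_v^{e-1}X_v,\qquad \vartheta_G:=\prod_i\prod_{e\in G_i}\vartheta_{i,e}\quad(G\subseteq V).
\]
By Vandermonde's formula, the $\vartheta_{i,e}$ with $e\in[\nu_i]$ are a basis of the linear forms of color $i$. Every linear form has square zero, because the characteristic is two. Hence the $\vartheta_G$ of type $\bk$ span the graded part $\mathcal A_\bk$, and by counting they are a basis of it.

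We view a linear functional $y$ on $\mathcal A_\bk$ as a function $y(\sigma)=y(X_\sigma)$ that vanishes on sets of other types. Let $Z_\bk$ be the space of those $y$ for which
\begin{equation}\label{eq_Z}
\sum_{v\in V_i\setminus\rho}z_v^e\,y(\rho\cup\{v\})=0\qquad\text{for all }\rho\subseteq V,\ i\in[m],\ 0\le e\le k_i .
\end{equation}
This says that $y$ kills all multiples of $\vartheta_{i,1},\dots,\vartheta_{i,k_i+1}$ for every $i$. Equivalently,
\begin{equation}\label{eq_Z2}
y(\vartheta_U)=0\quad\text{for all $U$ of type $\bk$ such that $U_i$ meets $[k_i+1]$ for some $i$.}
\end{equation}
In particular, $Z_\bk$ is the tensor product of the corresponding spaces for the single colors. Define
\[
\delta(\sigma):=\prod_i\prod_{\substack{v,w\in\sigma_i\\ v<w}}(z_v+z_w),\qquad
\Res(\sigma,\tau):=\prod_i\prod_{v\in\sigma_i,\,w\in\tau_i}(z_v+z_w).
\]
For $y,y'\in Z_\bk$, the function $c(\sigma,\tau)=y(\sigma)y'(\tau)\Res(\sigma,\tau)$ satisfies, for all disjoint $\sigma,\tau$,
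\begin{equation}\label{eq_cycle}
\sum_{v\notin\sigma\cup\tau}c(\sigma\cup\{v\},\tau)=0,\qquad\sum_{v\notin\sigma\cup\tau}c(\sigma,\tau\cup\{v\})=0 .
\end{equation}
To see the first identity, we may assume that $\tau$ has type $\bk$. For $v\in V_i\setminus\sigma$,
\[
\Res(\sigma\cup\{v\},\tau)=\Res(\sigma,\tau)\prod_{w\in\tau_i}(z_v+z_w).
\]
The last product is a fixed polynomial of degree $k_i$ evaluated at $z_v$, and it vanishes for $v\in\tau_i$. So the sum over each color is zero by~\eqref{eq_Z}. The second identity is symmetric.

For disjoint sets of equal size, write $\sigma\prec\tau$ if the elements of $\sigma\cup\tau$, in increasing order, belong alternately to $\sigma$ and $\tau$, starting with $\sigma$. Put
\[
\langle y,y'\rangle:=\sum_{\sigma\prec\tau}y(\sigma)y'(\tau)\Res(\sigma,\tau).
\]

\begin{lemma}\label{lem_quadratic}
For every $y\in Z_\bk$,
\begin{equation}\label{eq_quadratic}
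\langle y,y\rangle=\sum_\sigma\big(\delta(\sigma)y(\sigma)\big)^2\prod_{v\in\sigma}z_v .
\end{equation}
Consequently, $\langle y,y\rangle\ne0$ whenever $y\ne0$.
\end{lemma}

\begin{proof}
Colors with $k_i=0$ contribute a trivial factor and may be discarded. In Steps 1 and 2 there is a single color $[\nu]$, and $k\ge1$.

\smallskip\noindent\textbf{STEP 1: Symmetry.}
Sum the second identity in~\eqref{eq_cycle} over all pairs with $|\sigma|=k$ and $|\tau|=k-1$ in which $\tau$ has one element in each gap between consecutive elements of $\sigma$. If the new element $v$ falls in such a gap, the pair $(\sigma,\tau\cup\{v\})$ arises twice and cancels. The remaining pairs $(\sigma,\tau')$ are those with $\sigma\prec\tau'$ or $\tau'\prec\sigma$, and each arises once. Thus $\langle y,y'\rangle+\langle y',y\rangle=0$, so the form is symmetric on $Z_k$.

\smallskip\noindent\textbf{STEP 2: A basis.}
For $[k+1]\subseteq T\subseteq[\nu]$ with $|T|=2k+1$, let $y_T(\sigma)=\delta(T\setminus\sigma)$ if $\sigma$ is a $k$-subset of $T$, and $y_T(\sigma)=0$ otherwise. If $\rho$ is a $(k-1)$-subset of $T$, the sum in~\eqref{eq_Z} for $y_T$ is the determinant with columns $(1,z_v,\dots,z_v^k,z_v^e)^\top$, $v\in T\setminus\rho$. It has a repeated row. For other $\rho$, all terms vanish. Hence $y_T\in Z_k$.

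The $y_T$ are independent, since $y_T(T'\setminus[k+1])\ne0$ iff $T=T'$. By~\eqref{eq_Z2}, $\dim Z_k$ is the number of $k$-subsets of $[\nu]\setminus[k+1]$. So the $y_T$ form a basis.

There are $2k+1$ pairs of $k$-sets $\sigma\prec\tau$ inside $T$, one for each omitted element $v$. Each contributes $\delta(\tau\cup\{v\})\,\delta(\sigma\cup\{v\})\Res(\sigma,\tau)=\delta(T)$. Therefore $\langle y_T,y_T\rangle=\delta(T)$. On the other hand, expand the Vandermonde determinant $\delta(T)=\det(z_v^e)_{0\le e\le2k,\,v\in T}$ along the $k$ rows with odd $e$. Since $z_v^2+z_w^2=(z_v+z_w)^2$, this gives
\[
\delta(T)=\sum_{\sigma\subseteq T,\ |\sigma|=k}\Big(\delta(\sigma)^2\prod_{v\in\sigma}z_v\Big)\,\delta(T\setminus\sigma)^2 .
\]
This is~\eqref{eq_quadratic} for $y_T$.

\smallskip\noindent\textbf{STEP 3: Several colors.}
The colors are consecutive in the order of $V$. For $\sigma,\tau$ of type $\bk$, it follows that $\sigma\prec\tau$ iff $\sigma_i\prec\tau_i$ for all $i$. So the form on $Z_\bk$ is the tensor product of the single-color forms, and it is symmetric. In characteristic two, both sides of~\eqref{eq_quadratic} are then additive in $y$, and both are multiplied by $\alpha^2$ when $y$ is multiplied by $\alpha\in\K$. On tensor products of the $y_T$, both sides factor over the colors and agree by Step 2. This proves~\eqref{eq_quadratic}.

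Finally, the squares in $\K$ form the subfield $\mathbb F_2(z_v^2:v\in V)$, over which the squarefree monomials are linearly independent. So the right side of~\eqref{eq_quadratic} vanishes only if $y=0$.
\end{proof}

\subsubsection{The parity obstruction}

\begin{lemma}\label{lem_vk}
Let $\Delta$ be an $r$-fan, and let $k:=\sum_ik_i$ satisfy $2k>r$. If $y\in Z_\bk$ vanishes outside $\Delta$, then $y=0$.
\end{lemma}

\begin{proof}
Suppose that $y\neq0$. Then $|V|>2k$ by~\eqref{eq_Z2}. Let $c(\sigma,\tau)=y(\sigma)y(\tau)\Res(\sigma,\tau)$, which is symmetric in $\sigma$ and $\tau$. Consider a configuration $\bx=(\bx_v)_{v\in V}$ in general position in $\R^{2k-1}$. Each $2k$-subset $T\subseteq V$ carries a linear dependency that is unique up to scaling. Its coefficients are signed maximal minors, and their signs split $T$ into two parts $\sigma_T,\tau_T$. Define
\[
\vk(\bx):=\sum_{|T|=2k}c(\sigma_T,\tau_T)\in\K .
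\]

We claim that $\vk(\bx)$ does not depend on $\bx$. The maximal minors are distinct irreducible polynomials, so any two vanish together only in codimension two. Two configurations in general position can therefore be joined by a polygonal path on which minors vanish at finitely many times, and only one at each time. Suppose that the minor of a $(2k-1)$-set $J$ changes sign at such a time. At that time $J$ carries a unique dependency, all of whose coefficients are nonzero. Let $(\sigma,\tau)$ be its sign partition. Only the sets $T=J\cup\{v\}$ are affected. In each of them the coefficient of $v$ changes sign, so the partition switches between $(\sigma\cup\{v\},\tau)$ and $(\sigma,\tau\cup\{v\})$. The change in $\vk$ is
\[
\sum_{v\notin J}\big[c(\sigma\cup\{v\},\tau)+c(\sigma,\tau\cup\{v\})\big],
\]
which is zero by~\eqref{eq_cycle}. This proves the claim.

Take the vectors in~\eqref{eq_fan}, embed them in $\R^{2k-1}$, and perturb them into general position. Condition~\eqref{eq_fan} is open, so it persists. It prevents $\sigma_T$ and $\tau_T$ from both being faces, and hence $\vk=0$. Now take $\bx_v=(1,\zeta_v,\dots,\zeta_v^{2k-2})$, with real $\zeta_v$ increasing along $V$. Every dependency among $2k$ of these vectors has alternating signs, so $\vk=\langle y,y\rangle$. This is nonzero by Lemma~\ref{lem_quadratic}, a contradiction.
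\end{proof}

\subsubsection{Proof of Proposition~\ref{prop_ubt}}

The span $\mathcal I$ of the $X_\sigma$ with $\sigma\notin\Delta$ is an ideal of $\mathcal A$, and $\dim(\mathcal A/\mathcal I)_\bj$ is the number of faces of type $\bj$. It suffices to show that this quotient is spanned by the $\vartheta_G$ of type $\bj$ with $2\sum_i\kappa(G_i)\le r$.

Let $G$ have type $\bj$, put $k_i=\kappa(G_i)$, and suppose that $2\sum_ik_i>r$. Define $G^+$ and $G^-$ color by color. By Lemma~\ref{lem_vk}, no nonzero functional on $\mathcal A_\bk$ kills both $\mathcal I\cap\mathcal A_\bk$ and all the $\vartheta_U$ listed in~\eqref{eq_Z2}. So $\vartheta_{G^+}$ is congruent modulo $\mathcal I$ to a combination of these $\vartheta_U$. Multiply by $\vartheta_{G^-}$. The terms in which $U$ meets $G^-$ vanish, so $\vartheta_G$ is congruent to a combination of elements $\vartheta_{U\cup G^-}$ of type $\bj$. By Lemma~\ref{lem_kappa}(i), each of them satisfies
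\[
\sum_i\Phi(U_i\cup G_i^-)<\sum_i\Phi(G_i).
\]
Induction on $\sum_i\Phi(G_i)$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm_pattern}}\label{pf_pattern}

Assume that $a_i\ge b_i$, and put $\beta_i=b_i/a_i$.

\medskip\noindent\textbf{Proof of (i).}
Let $P$ be the probability to be bounded. Fix $M\ge1$ and let $r'=Mr+1$. In $\R^{r'}=(\R^r)^M\oplus\R$, place one copy of the configuration in each of the $M$ summands, and let $\bx_0$ be the last unit vector. Give the copies independent patterns, and give $\bx_0$ the sign $+$. The combined pattern is realized with probability $P^M$. By stability, we may perturb all these vectors into general position without lowering this probability. Assign color $i$ to the $M$ copies of the index $i$.

Apply Lemma~\ref{lem_replace} with $K=\{\bu:\bx_0^\top\bu>0\}$. Let $V=\{v:s'_v\ne*\}$ and $G=\{v:s_v'=0\}$. The sizes $|V_i|$ are independent with law $\mathrm{Bin}(M,a_i)$. Given $V$, the set $G$ contains each $v\in V_i$ independently with probability $\beta_i$. The lemma gives $P^M\le\bbp(G\in\Delta_V)$, where
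\[
\Delta_V:=\big\{\sigma\subseteq V:\ \text{some }\bu_\sigma\in K\text{ has }\bx_v^\top\bu_\sigma=0\text{ on }\sigma\text{ and }\bx_v^\top\bu_\sigma>0\text{ on }V\setminus\sigma\big\}.
\]

We check that $\Delta_V$ is an $r'$-fan. Since $\bu_\sigma\ne\mathbf0$, general position implies that the vectors indexed by $\sigma$ are independent. A small change of $\bu_\sigma$ can therefore make any chosen subset of the equalities positive while keeping the others. So $\Delta_V$ is closed under taking subsets. Next, suppose that $\sum_{v\in\sigma}\alpha_v\bx_v=\sum_{v\in\tau}\alpha_v\bx_v$ for disjoint faces and $\alpha_v\ge0$. The inner product with $\bu_\sigma$ shows that $\alpha$ vanishes on $\tau$, and that with $\bu_\tau$ shows that it vanishes on $\sigma$. This proves~\eqref{eq_fan}.

Given $V$, all sets of the same type are equally likely values of $G$. Let $\gamma_i$ be the root in Lemma~\ref{lem_kappa}(ii) for $\beta=\beta_i$. Proposition~\ref{prop_ubt} and Markov's inequality give
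\[
\bbp(G\in\Delta_V\mid V)\le\bbp\Big(2\sum_i\kappa(G_i)\le r'\ \Big|\ V\Big)\le t^{-r'}\prod_i\bbe\big[t^{2\kappa(G_i)}\mid V\big]\le t^{-r'-2m}\prod_i\gamma_i^{|V_i|}.
\]
Solving the quadratic equation for $\gamma_i$ shows that $1-a_i+a_i\gamma_i=\lambda_i(t)$. Taking expectations,
\[
P^M\le t^{-Mr-1-2m}\prod_i\lambda_i(t)^M .
\]
Take $M$-th roots and let $M\to\infty$.

\medskip\noindent\textbf{Proof of (ii) and (iii).}
Relabel so that $\beta_1\le\dots\le\beta_m$, and take $\bx_i=(1,i,\dots,i^{r-1})$. Define signs $\xi_0=+$ and
\[
\xi_i=\begin{cases}s_i,&s_i\in\{+,-\},\\-\xi_{i-1},&s_i=0,\\ \xi_{i-1},&s_i=* .\end{cases}
\]
Let $L$ be the number of indices with $\xi_i\ne\xi_{i-1}$. For each such index, put $\zeta_i=i$ if $s_i=0$ and $\zeta_i=i-\frac12$ otherwise. The polynomial $f(\zeta)=\prod(\zeta_i-\zeta)$ has degree $L$ and satisfies $\sgn f(j)=s_j$ whenever $s_j\ne*$. The pattern has at most $L$ zeros. Hence $\bs$ is realized whenever $L\le r-1$.

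The sequence $\xi_i$ is a Markov chain, and
\[
\bbe\,t^L=\mathbf e_1^\top\mathbf K_1\cdots\mathbf K_m\mathbf1,\qquad \mathbf K_i=\begin{pmatrix}1-b_i&tb_i\\ ta_i&1-a_i\end{pmatrix},\qquad\mathbf 1=\begin{pmatrix}1\\1\end{pmatrix}.
\]
The Perron eigenvalue of $\mathbf K_i$ is $\lambda_i(t)$. Its eigenvector is $\mathbf v_i=(1,\psi_i)^\top$, where $\psi_i$ is the positive root of $\beta_i\psi(t\psi-1)=t-\psi$. This root lies between $1$ and $t$. For $t\neq1$ the equation reads $\beta_i=(1-t/\psi_i)/(1-t\psi_i)$. On this range the right side decreases in $\psi_i$ if $t>1$, and increases if $t<1$.

For $t\ge1$ we thus have $\mathbf1\le\mathbf v_m\le\dots\le\mathbf v_1$ entrywise. Applying the matrices from right to left gives $\bbe\,t^L\le\prod_i\lambda_i(t)$, and Markov's inequality for $\bbp(L\ge r)$ proves (ii). For $t\le1$ all these inequalities are reversed. So some $c\in\{0,\dots,m\}$ has $t^c\,\bbp(L=c)\ge\prod_i\lambda_i(t)/(m+1)$, and $r=c+1$ proves (iii). \qed

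\subsection{Proofs of Theorem~\ref{thm_main} and Corollary~\ref{cor_random}}\label{pf_main}

\textbf{Proof of Theorem~\ref{thm_main}(i).}
Let $J\subseteq[m]$ index a non-spanning set of query vectors, of rank $\rank J$. Adding $d-1-\rank J$ further queries gives a set that still does not span, and so has at most $k_Q-1$ elements. Thus $|J|-\rank J\le k_Q-d$. Append $k_Q-d$ generic coordinates to each $\bq_i$. The resulting vectors $\bx_i\in\R^{k_Q}$ are then linearly independent on every such $J$.

On $\Ex^c$, let $\bu$ be a separating direction and let $J=\{i:\bq_i^\top\bu=0\}$. This set does not span, and it contains every $i$ with $s_i=0$. By independence, some $\bu'$ has $\bx_i^\top\bu'=s_i$ for all $i\in J$. For small $\epsilon>0$, the vector $(\bu,\mathbf0)+\epsilon\bu'$ shows that the $\bx_i$ realize $\bs$. By Theorem~\ref{thm_pattern}(i),
\begin{equation}\label{eq_product}
\bbp(\Ex^c)\le t^{-k_Q}\prod_i\lambda_i(t),\qquad0<t\le1 .
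\end{equation}
Now apply~\eqref{eq_Gamma} with $H=D$.

\medskip\noindent\textbf{Proof of Theorem~\ref{thm_main}(ii).}
Let $\mathbf Q$ be the matrix with rows $\bq_i^\top$, and let $\bar\bs$ be obtained from $\bs$ by changing each $0$ to $*$. The parameters~\eqref{eq_ab} of $\bar\bs$ are $1-b_i$ and $1-a_i$. On $\Ex$, the fitted probabilities $\hat p_i$ lie in $(0,1)$. The score equation says that the residual vector $(Y_i-n_i\hat p_i)_i$ lies in $\ker\mathbf Q^\top$, and its $i$-th entry has sign $s_i$ whenever $s_i\ne0$. So $\bar\bs$ is realized by the rows of a fixed $m\times(m-d)$ matrix whose columns span $\ker\mathbf Q^\top$. Apply Theorem~\ref{thm_pattern}(i) and~\eqref{eq_Gamma} with $H=\bar D$. \qed

\medskip\noindent\textbf{Proof of Corollary~\ref{cor_random}.}
We have $N\ge2D\ge2d$, and the $\bq_i$ are almost surely in general position. Conditionally on them, \eqref{eq_product} and~\eqref{eq_lam_bound} bound the probability of $\Ex^c$ by $t^{-d}\prod_i[1+p(\bq_i)(1-p(\bq_i))(t^2-1)]$. The factors are independent, so $\bbp(\Ex^c)\le t^{-d}\exp\{D(t^2-1)/2\}$. Take $t^2=d/D$ as in~\eqref{eq_Gamma}. \qed

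\subsection{Proof of Theorem~\ref{thm_sharp}}\label{pf_sharp}

In both parts we take $\mathbf Q=[\bet,\mathbf Q']$, $\bth^\star=\mathbf e_1$ and no offsets. Since all $\eta_i\ne0$, each maximal minor of $\mathbf Q$ is a nonzero polynomial in $\mathbf Q'$. An arbitrarily small perturbation of $\mathbf Q'$ therefore achieves general position without changing the law of the responses.

\medskip\noindent\textbf{Proof of (i).}
Let the rows of $\mathbf Q'$ be the vectors given by Theorem~\ref{thm_pattern}(ii) for $\bs$ and $r=d-1$. By~\eqref{eq_Gamma}, they realize $\bs$ with probability at least $1-\Gamma(D,d-1)$. A response pattern that they realize has at most $d-1<m$ zeros. It is also realized by the rows of $\mathbf Q$, and by stability this persists after the perturbation. The realizing vector is nonzero because the pattern has a nonzero entry, so it is a separating direction.

\medskip\noindent\textbf{Proof of (ii).}
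Apply Theorem~\ref{thm_pattern}(ii) to $\bar\bs$ with $r=m-d-l$. This gives a subspace $\mathcal P\subseteq\R^m$ of dimension at most $r$ which, with probability at least $1-\Gamma(\bar D,r)$, contains a vector $\mathbf f$ such that
\begin{equation}\label{eq_certificate}
s_if_i>0\quad\text{whenever }s_i\ne0 .
\end{equation}
With probability at least $1-2(B/(1+B))^l$, the numbers $\eta_js_j$, $j\le l$, are neither all positive nor all negative. In that case we can also achieve $\bet^\top\mathbf f=0$ while keeping~\eqref{eq_certificate}. If $s_j=0$ for some $j\le l$, add a multiple of $\mathbf e_j$. Otherwise, add a nonnegative multiple of $s_j\mathbf e_j$ for an index $j\le l$ at which $\eta_js_j$ has the required sign.

The corrected vector lies in the fixed space $(\mathcal P+\mathrm{span}\{\mathbf e_1,\dots,\mathbf e_l\})\cap\bet^\perp$. Enlarge this space to a subspace $\mathcal U\subseteq\bet^\perp$ of dimension $m-d$, and choose $\mathbf Q'$ so that the columns of $\mathbf Q$ are a basis of $\mathcal U^\perp$. The kernel of $\mathbf Q^\top$ varies continuously with $\mathbf Q'$. So after a small perturbation it still contains a vector satisfying~\eqref{eq_certificate}, for each of the finitely many patterns concerned. If $\bu$ were a separating direction for such a pattern, then
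\[
0=\mathbf f^\top\mathbf Q\bu=\sum_{i:\,s_i\ne0}f_i\,\bq_i^\top\bu
\]
would be a sum of nonnegative terms. This forces $\mathbf Q\bu=\mathbf0$, which is impossible. By Lemma~\ref{lem_AA}, the MLE exists. \qed

\subsection{Proof of Theorem~\ref{thm_degenerate}}\label{pf_degenerate}

Orient the queries so that $p_i\ge1/2$. Then $a_i\ge b_i$, and $S$ contains each $i$ independently with probability $b_i=1-e^{-w_i}$. Fix one separating direction for each pattern that has one, and choose $\mathbf c$ orthogonal to none of these finitely many vectors. On $\Ex^c$, the cone $\bar C(\bs)$ defined by the $\bq_i$ meets one of the two hyperplanes $K_\pm=\{\bu:\mathbf c^\top\bu=\pm1\}$. If $\bar C(\bs')$ meets $K_\pm$, then the $\bq_i$ with $s_i'=0$ do not span $\R^d$. The set of these indices has the law of $S$, so Lemma~\ref{lem_replace} gives the first inequality.

For the second inequality we use a sequential exposure argument, of the kind used for sampling in matroids~\cite{Karger}. Let query $i$ arrive at an independent exponential time with rate $w_i$. The queries that arrive by time $1$ have the law of $S$. Put $\mathbf g_i=\mathbf H^{-1/2}\bq_i$, and let $\boldsymbol\Pi_t$ be the projection onto the orthogonal complement of the $\mathbf g_i$ that have arrived by time $t$. Since $\sum_iw_i\mathbf g_i\mathbf g_i^\top=\mathbf I$ and $\|\mathbf g_i\|_2^2\le A$,
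\[
\rank\boldsymbol\Pi_t=\sum_iw_i\|\boldsymbol\Pi_t\mathbf g_i\|_2^2\le A\sum_{i:\,\boldsymbol\Pi_t\mathbf g_i\ne\mathbf0}w_i .
\]
The last sum is the rate at which the rank drops by one. Hence $\frac{\mathrm d}{\mathrm dt}\bbe\rank\boldsymbol\Pi_t\le-A^{-1}\bbe\rank\boldsymbol\Pi_t$, and $\bbp(\boldsymbol\Pi_1\ne\mathbf0)\le de^{-1/A}$. The third inequality follows from $\mathbf H\succeq N\log(1+1/B)\,\mathbf W$. \qed

\appendix
\section{Proof of Lemma~\ref{lem_kappa}}\label{app}

The sequence $g_l-l$ is decreasing, so the indices counted by $\kappa(G)$ are $1,\dots,\kappa(G)$.

\medskip\noindent\textbf{Part (i).}
Let $k=\kappa(G)$, and let $G'=U\cup G^-$ have elements $g_1'>g_2'>\cdots$. All elements of $G^-$ are at most $k+2$. So at most $k$ elements of $G'$ exceed $k+2$, and $\kappa(G')\le k$. Therefore
\[
\Phi(G')\le(\nu+1)k+\sum_{l>k}g_l'\le(\nu+1)k+\sum_{g\in G^-}g=\Phi(G).
\]
The first inequality is strict unless $\kappa(G')=k$. The second is strict unless $U$ consists of the $k$ largest elements of $G'$. If both are equalities, every element of $U$ is at least $k+2$.

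\medskip\noindent\textbf{Part (ii).}
Let $F_\nu=\bbe\,t^{2\kappa(G)}$, so that $F_0=F_1=F_2=1$. If $\nu\ge3$ and $\nu\in G$, then $\kappa(G)=1+\kappa(G'')$, where $G''=\{g-1:g\in G,\ 2\le g\le\nu-1\}\subseteq[\nu-2]$. Hence
\[
F_\nu=(1-\beta)F_{\nu-1}+\beta t^2F_{\nu-2},\qquad\nu\ge3 .
\]
The polynomial $x^2-(1-\beta)x-\beta t^2$ is nonpositive at $t$ and nonnegative at $1$, so $t\le\gamma\le1$. By induction, $F_\nu\le\gamma^{\nu-2}\le t^{-2}\gamma^\nu$. \qed

\begin{small}
\begin{thebibliography}{99}

\bibitem{moment} K. Adiprasito et al. $p$-anisotropy on the moment curve for homology manifolds and cycles. Preprint, 2025.

\bibitem{APP} K. Adiprasito, S. A. Papadakis, and V. Petrotou. Anisotropy, biased pairings, and the Lefschetz property for pseudomanifolds and cycles. arXiv:2101.07245, 2021.

\bibitem{AA} A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. \emph{Biometrika}, 71:1--10, 1984.

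\bibitem{CS} E. J. Cand\`es and P. Sur. The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. \emph{Ann. Statist.}, 48:27--42, 2020.

\bibitem{CLM} H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

\bibitem{Cover} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.}, EC-14:326--334, 1965.

\bibitem{CH} T. M. Cover and P. E. Hart. Nearest neighbor pattern classification. \emph{IEEE Trans. Inform. Theory}, 13:21--27, 1967.

\bibitem{HLO} S. Hayakawa, T. Lyons, and H. Oberhauser. Estimating the probability that a given vector is in the convex hull of a random sample. \emph{Probab. Theory Related Fields}, 185:705--746, 2023.

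\bibitem{Kalai} G. Kalai. Algebraic shifting. \emph{Adv. Stud. Pure Math.}, 33:121--163, 2002.

\bibitem{KNN} G. Kalai, E. Nevo, and I. Novik. Bipartite rigidity. \emph{Trans. Amer. Math. Soc.}, 368:5515--5545, 2016.

\bibitem{vK} E. R. van Kampen. Komplexe in euklidischen R\"aumen. \emph{Abh. Math. Sem. Univ. Hamburg}, 9:72--78, 1933.

\bibitem{Karger} D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. \emph{Math. Program.}, 82:41--81, 1998.

\bibitem{Kuch} F. Kuchelmeister. On the probability of linear separability through intrinsic volumes. arXiv:2404.12889, 2024.

\bibitem{LX} Y. Li and H. Xu. Error bounds for statistical estimators in BTL model with parametric multivariate utility functions. arXiv:2609.26326, 2026.

\bibitem{McD} C. McDiarmid. General percolation and random graphs. \emph{Adv. Appl. Probab.}, 13:40--60, 1981.

\bibitem{McM} P. McMullen. The maximum numbers of faces of a convex polytope. \emph{Mathematika}, 17:179--184, 1970.

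\bibitem{links} \emph{Of links and rings}. Preprint, arXiv:2612.37506, 2026.

\bibitem{PP} S. A. Papadakis and V. Petrotou. The characteristic 2 anisotropicity of simplicial spheres. arXiv:2012.09815, 2020.

\bibitem{SW} E. Streltsova and U. Wagner. Sublevels in arrangements and the spherical arc crossing number of complete graphs. arXiv:2504.07770, 2025.

\bibitem{Wag} U. Wagner. On a geometric generalization of the Upper Bound Theorem. In \emph{Proc. 47th IEEE FOCS}, pages 635--645, 2006.

\bibitem{WW} U. Wagner and E. Welzl. A continuous analogue of the Upper Bound Theorem. \emph{Discrete Comput. Geom.}, 26:205--219, 2001.

\bibitem{Wendel} J. G. Wendel. A problem in geometric probability. \emph{Math. Scand.}, 11:109--111, 1962.

\bibitem{Zhang} Y. Zhang. Interpolation and separability thresholds of Bradley--Terry regression on comparison graphs. arXiv:2612.03258, 2026.

\end{thebibliography}
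\end{small}
\end{document}
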